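# Truthful VM Provisioning at the Order of the Integrality Gap: A Price Menu Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study combinatorial auctions in which a cloud provider assembles virtual machines (VMs) from $t$ types of resources after receiving XOR bids. Each capacity is at least $\Lambda\ge1$ times a publicly announced limit on the demand of one bundle. Zhang, Li and Wu gave an auction that is truthful in expectation, with approximation ratio $1+\epsilon\frac{\Lambda}{\Lambda-1}(et^{1/(\Lambda-1)}-1)>e$, where $\epsilon\ge1$ measures the diversity of a user's bids. We design three polynomial-time auctions with stronger incentive properties and no dependence on $\epsilon$. The first is deterministic and truthful, with ratio at most $\Lambda/(\Lambda-2t)$ for $\Lambda>2t$. The second is universally truthful, with ratio $O(t^{1/\Lambda})$. It matches the integrality gap within an absolute constant for every $t$ and $\Lambda$. For unit demands and $L$ copies of each good its ratio is $O(t^{1/(L+1)})$, which removes the logarithmic factor from the bound of Krysta and Vöcking. The third is also universally truthful. It obtains a $1-O(\sqrt{\log(t\Lambda)/\Lambda})$ fraction of the optimal welfare with high probability, once $\Lambda$ exceeds a large constant times $\log 2t$.**

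## I. INTRODUCTION

A cloud provider owns pools of CPU, memory and storage, and sells them in the form of VMs. A job typically needs several VMs together, and can often run on any of several configurations. A combinatorial auction lets each user bid on such alternatives. With dynamic provisioning, the provider decides which VMs to build after it has seen the bids.

Maximizing social welfare in this market is NP-hard. Zhang, Li and Wu [1] combined a primal-dual algorithm with the decomposition method of Lavi and Swamy [2]. Their main theorem gives an auction that is truthful in expectation, with approximation ratio

$$\alpha=1+\epsilon\frac{\Lambda}{\Lambda-1}\left(et^{1/(\Lambda-1)}-1\right).\tag{1}$$

Here $t$ counts the resource types, and $\Lambda$ is the ratio of capacity to the largest demand of a bundle. The parameter $\epsilon$ is the largest ratio between the demands that two bids of one user place on the same resource.

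This guarantee has three weaknesses. The ratio stays above $e$ however large the cloud becomes. It grows without bound when a user's alternatives have very different shapes. Finally, honest bidding is optimal only on average over the provider's coins. Better ratios have since been obtained under the same notion of truthfulness [3]. If honesty must be optimal for *every* outcome of the coins, the general bounds known to us lose an extra logarithmic factor or more [4], [5].

This work removes that loss, and dispenses with randomness altogether when $\Lambda>2t$. Tab. I lists the results. They apply to arbitrary XOR bids that respect public limits on bundle size, and both bundles and values are private. In the table, $\kappa\le t$ is the rank of the VM configuration matrix, and $\rho\le t^{1/\Lambda}$ is defined in (5).

TABLE I. GUARANTEES OF POLYNOMIAL-TIME VM AUCTIONS

| Auction | Truthfulness | Range | Ratio |
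|---|---|---|---|
| [1] | in expectation | $\Lambda>1$ | $\alpha>e$ |
| Theorem 1 | deterministic | $\Lambda>2\kappa$ | $\Lambda/(\Lambda-2\kappa)$ |
| Theorem 2 | universal | $\Lambda\ge1$ | $168\rho$ |
| Theorem 3 | universal | $\Lambda/\log 2t$ above a large constant | $1+O(\sqrt{\log(t\Lambda)/\Lambda})$ |

All three auctions show each user a menu of prices that the user cannot influence. The difficulty is to make the users' separate choices fit into the cloud. In the deterministic auction, a bundle costs its externality in a linear program (LP) with slightly reduced capacities. All but $\kappa$ users then want exactly what the LP gives them, and the withheld capacity accommodates the rest. The second auction visits users in random order, and shifts a fixed total price toward the congested resources. The third uses prices to make the users' choices follow a fractional allocation rule, which need not itself be truthful.

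The guarantees are measured against the LP optimum. We prove that the integrality gap is at least $\rho/20$. Hence no choice of algorithm in the decomposition framework of [1], [2] can beat Theorem 2 by more than a constant factor on general instances with parameters $t$ and $\Lambda$.

Sec. II reviews earlier work, and Sec. III sets up the model. Sec. IV presents the deterministic auction, and Sec. V the randomized ones. Sec. VI assesses the guarantees, and Sec. VII closes with open questions.

## II. PREVIOUS LITERATURE

Much of the relevant work concerns *multi-unit combinatorial auctions*. These are the special case with $t$ goods, $L$ copies of each, and at most one copy of a good in any bundle. Lavi and Swamy [2] obtain ratio $O(t^{1/(L+1)})$ there, and ratios near one for large logarithmic $L$. For general demands, Kesselheim *et al.* [3] obtain $O(t^{1/(\Lambda-1)})$ and $1+O(\sqrt{\log t/\Lambda})$, even with random-order arrivals. These mechanisms round a fractional Vickrey-Clarke-Groves (VCG) outcome, and are truthful in expectation. The near-optimal cloud auction of Zhang *et al.* [6] has the same incentive property.

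Under universal truthfulness, Dobzinski, Nisan and Schapira [7] achieve $O(\sqrt t)$ for $L=1$. The closest predecessor of Theorem 2 is the random-order mechanism of Krysta and Vöcking [4], with ratio $O(t^{1/(L+1)}\log(Lt))$. Our auctions are stated for the offline setting of [1]. The online packing algorithm of Agrawal and Devanur [8] can also be read as a posted-price mechanism. It loses an $O(\eta)$ fraction of the welfare if both $\Lambda$ and the ratio of the optimum to the largest bid are $\Omega(\log t/\eta^2)$. Gupta and Molinaro [9] prove related algorithmic bounds with high probability. Theorem 3 gives a truthful auction for XOR bids with no assumption on their values.

Among deterministic mechanisms, that of Briest, Krysta and Vöcking [10] serves single-minded bidders. For general bidders in multi-unit combinatorial auctions, Bartal, Gonen and Nisan [5] achieve $O(Lt^{1/(L-2)})$, a bound that is never below order $\log t$. Krysta, Telelis and Ventre [11] give a truthful approximation scheme for a constant number of goods. Eliaz and Gonen [12] recently obtained $O(\sqrt t)$ for $L=1$ under a relaxation of truthfulness. The auction of Theorem 1 is exactly truthful. It loses at most an $\eta$ fraction of the welfare for $\Lambda\ge2t/\eta$, and its running time is a fixed polynomial even when $t$ is part of the input.

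Several of our ingredients are borrowed. Counting the fractional users at an LP vertex is classical [13]. Setting supply aside to absorb rounding errors appears in the approximately truthful mechanisms of [14], [15]. Mixing a second-price auction with a sampled estimate of the optimum comes from [7]. Exponential prices appear in [4], [5], and normalized weights with a sampled scale in [8]. The third auction takes its fractional rule and backward exposure argument from [3]. It also uses the standard weight update of [16], and lets two random halves price each other as in [17].

## III. SYSTEM MODEL AND PRELIMINARIES

The provider holds $c_k$ units of resource $k$, for $1\le k\le t$. There are $m$ VM types, and one instance of type $j$ consumes $r_j^k\ge0$ units of resource $k$. Let $\kappa$ be the rank of the nonzero matrix $(r_j^k)$, so $1\le\kappa\le\min\{t,m\}$.

A bundle $S$ contains $n_j^S$ instances of type $j$. It is *admissible* if $\sum_j n_j^Sr_j^k\le R_k$ for all $k$, where the limits $0<R_k\le c_k$ are announced before bidding. In [1], $R_k$ is the largest submitted demand. We fix it in advance so that no report can change the parameters of the auction. If bundles are public and only values are private, either definition can be used. Put

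$$\Lambda=\min_k\frac{c_k}{R_k},\qquad a_k(S)=\frac{\Lambda}{c_k}\sum_{j}n_j^Sr_j^k .$$

In these units, every capacity is $\Lambda$, and each admissible bundle has a demand vector $a(S)\in[0,1]^t$.

Each user $i\in\mathcal B$ submits a list $B_i$ of admissible bundles with bids $b_i(S)\ge0$, and receives one of them. Every list contains the empty bundle with bid zero. A user's value for a bundle is the largest value of a sub-bundle on its true list, and its utility is value minus payment. The provider builds exactly the VMs that it allocates. We write $\hat b_i=\max_S b_i(S)$ and $\hat b=\max_i\hat b_i$. All data are rational.

**Definition.** *A deterministic auction is* truthful *if an honest report maximizes each user's utility, whatever the others report. A randomized auction is* universally truthful *if it is truthful for every fixed outcome of its coins.*

For a probability distribution $x_i$ on $B_i$, let $b_i(x_i)$ and $a(x_i)$ be the mean bid and mean demand. For $X\subseteq\mathcal B$ and a capacity vector $c$, define

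$$V(X,c)=\max\Big\{\sum_{i\in X}b_i(x_i)\;:\;\sum_{i\in X}a(x_i)\le c\Big\}.\tag{2}$$

A scalar $c$ stands for the vector $c\mathbf 1$. Our benchmark is $V^*=V(\mathcal B,\Lambda)$, which is at least the optimal social welfare. The welfare analyses assume $V^*>0$, since otherwise there is nothing to prove. The function $V$ is nondecreasing in both arguments. Moving probability to the empty bundle shows that

$$V(X,\gamma c)\ge\gamma V(X,c)\qquad(0\le\gamma\le1).\tag{3}$$

For numbers $f_i$ indexed by users, $f(X)$ denotes $\sum_{i\in X}f_i$.

A *menu* assigns a price $P(S)\in[0,\infty]$ to each admissible bundle. The empty bundle is free, and a sub-bundle never costs more than the bundle itself. The following observation is standard.

**Lemma 1.** *Suppose each user $i$ faces a menu $P_i$ that does not depend on its report. Suppose it receives a bundle $S\in B_i$ maximizing $b_i(S)-P_i(S)$, and pays $P_i(S)$. Then the auction is truthful under any tie-breaking rule, and honest users have nonnegative utility.*

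*Proof:* Every bundle has a sub-bundle on the true list with the same value and no higher price. An honest report therefore attains the largest utility on the whole menu, which is at least zero. Any other report yields an entry of the same menu. □

**Lemma 2.** *Let $c\ge1$ be a scalar and $i\in X$.*

*(a) For admissible $S$, we have $V(X\setminus\{i\},c)-V(X\setminus\{i\},c\mathbf 1-a(S))\le V(X,c)/c$.*

*(b) Every optimal solution $x$ of (2) satisfies $b_i(x_i)\ge\hat b_i-V(X,c)/c$.*

*Proof:* Part (a) follows from (3), because $c\mathbf 1-a(S)\ge(c-1)\mathbf 1$. For (b), scale the other users' allocations by $1-1/c$, and give $i$ its highest-valued bundle. This is feasible. User $i$ gains $\hat b_i-b_i(x_i)$, and the others lose at most $V(X,c)/c$ in total. Optimality of $x$ gives the claim. □

## IV. A DETERMINISTIC AUCTION MECHANISM

### A. The Auction

Algorithm 1 withholds $\kappa$ units of each resource. It charges fractional VCG prices in the reduced market, but offers only whole bundles. A user is *integral* in an LP solution if its distribution is supported on one bundle, possibly the empty one. Otherwise it is *fractional*.

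---
**Algorithm 1** A Deterministic VM Auction, for $\Lambda>2\kappa$

1. Set $C=\Lambda-\kappa$. Compute an optimal vertex $x$ of the LP defining $V(\mathcal B,C)$.
2. For each user $i$, define
$$P_i(S)=V(\mathcal B\setminus\{i\},C)-V(\mathcal B\setminus\{i\},C\mathbf 1-a(S)).\tag{4}$$
3. Give each integral user its bundle in $x$.
4. Give each fractional user a bundle in $B_i$ that maximizes $b_i(S)-P_i(S)$.
5. Charge each user the price (4) of its bundle.

---

### B. Truthfulness, Feasibility and Approximation Ratio

**Theorem 1.** *If $\Lambda>2\kappa$, Algorithm 1 is a deterministic, truthful, polynomial-time auction. Its allocation is feasible and has welfare at least $(1-2\kappa/\Lambda)V^*$.*

*Proof:* The auction solves polynomially many LPs, and an optimal vertex can be found in polynomial time [18]. Let $W=V(\mathcal B,C)$, and note that $C>1$.

*Truthfulness.* By monotonicity of $V$, the function (4) is a menu. It does not involve the report of $i$. If $i$ is integral with bundle $S_i$, then for every $S\in B_i$,

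$$b_i(S_i)+V(\mathcal B\setminus\{i\},C\mathbf 1-a(S_i))=W\ge b_i(S)+V(\mathcal B\setminus\{i\},C\mathbf 1-a(S)).$$

Thus $S_i$ maximizes $b_i-P_i$. Fractional users receive maximizers by construction, so Lemma 1 applies.

*Feasibility.* Suppose that $\kappa+1$ users are fractional. For each of them, pick distinct bundles $S_i,S_i'$ in its support. The vectors $a(S_i)-a(S_i')$ lie in a space of dimension $\kappa$. Hence $\sum_i z_i(a(S_i)-a(S_i'))=0$ for some $z\ne0$.

Move probability $\gamma z_i$ from $S_i'$ to $S_i$ for each such user. This leaves all loads unchanged, and is feasible for small $\gamma$ of either sign. That is impossible at a vertex. So at most $\kappa$ users are fractional. They receive at most $\kappa$ units of each resource in total, and the integral users receive at most $C$.

*Welfare.* By Lemma 2(a), no price exceeds $W/C$. A fractional user therefore has utility at least $\hat b_i-W/C$, and hence value at least $b_i(x_i)-W/C$. By (3), the welfare is at least

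$$W-\frac{\kappa W}{C}\ge\frac{C-\kappa}{C}\cdot\frac C\Lambda V^*=\Big(1-\frac{2\kappa}\Lambda\Big)V^*.\qquad\square$$

## V. TWO RANDOMIZED AUCTION MECHANISMS

When $\kappa$ is comparable to $\Lambda$ or larger, the provider cannot afford this reserve. We then coordinate the users by visiting them one at a time. Both auctions below keep a weight $w_k$ for each resource, and $\Phi=\sum_kw_k$ denotes the total weight.

### A. An Auction for Every Capacity

Write $\Lambda=L+\theta$ with $L=\lfloor\Lambda\rfloor$. Define $\rho\ge1$ by

$$\phi(\rho)=t,\qquad\text{where }\phi(z)=z^L(1-\theta+\theta z).\tag{5}$$

The function $\phi$ is increasing, with $\phi(1)=1$. The weighted AM-GM inequality gives $\phi(z)\ge z^\Lambda$, so $\rho\le t^{1/\Lambda}$.

---
**Algorithm 2** A VM Auction with Normalized Prices

1. With probability $1/3$, run a second-price auction and stop. A user with the largest $\hat b_i$ receives its highest-valued bundle and pays the largest bid of the others.
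2. Otherwise, put each user into a sample $A$ independently with probability $1/2$. Sampled users receive nothing.
3. Set $Z=V(A,\Lambda)$, $\pi=Z/(3\Lambda)$, $\beta=\lfloor3\rho\rfloor$, and $w_k=1$ for all $k$.
4. For each user $i\in X=\mathcal B\setminus A$, in uniformly random order:
   - Post the unit prices $p_k=\pi w_k/\Phi$.
   - Among the bundles in $B_i$ that still fit, sell one that maximizes $b_i(S)-p\cdot a(S)$, at price $p\cdot a(S)$.
   - Update $w_k\leftarrow w_k(1+\beta a_k(S))$ for all $k$.

---

The unit prices always sum to $\pi$, so an optimal fractional allocation remains cheap on average. Users therefore gain substantial utility as long as their preferred bundles fit. If a preferred bundle fails to fit, much revenue has already been collected. The next lemma combines these two cases.

**Lemma 3.** *Fix a sample $A$ with $Z\le V(X,\Lambda)$. The expected welfare of line 4 is at least $Z/(24\rho)-\hat b$.*

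The proof is given in Appendix A.

**Theorem 2.** *For every $t\ge1$ and $\Lambda\ge1$, Algorithm 2 is universally truthful, always feasible, and runs in polynomial time. Its expected welfare is at least $V^*/(168\rho)$.*

*Proof:* Fix the coins. Line 1 is a menu with one price for all nonempty bundles. Sampled users face infinite prices. In line 4, prices and availability depend only on the sample and on earlier users. Lemma 1 gives truthfulness, and feasibility holds by construction.

The integer $\beta\le3t$ is the largest with $\phi(\beta/3)\le t$, and it equals $3$ when $L>3\log_2t$. Each weight is a product of at most $|\mathcal B|$ rationals of polynomial size. The running time is thus polynomial.

If $\hat b>V^*/49$, line 1 alone contributes more than $V^*/147$. Assume now that $\hat b\le V^*/49$. Let $y_i\le\hat b$ be the value of user $i$ in a solution attaining $V^*$. Then $y(A)$ has mean $V^*/2$ and variance $\frac14\sum_iy_i^2\le\hat bV^*/4$. Put $Z_0=\min\{V(A,\Lambda),V(X,\Lambda)\}$. Since $Z_0\ge\min\{y(A),y(X)\}$,

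$$\mathbb E Z_0\ge\frac{V^*}2-\mathbb E\Big|y(A)-\frac{V^*}2\Big|\ge\frac{V^*-\sqrt{\hat bV^*}}{2}\ge\frac37V^*.$$

Condition on the unordered pair $\{A,X\}$, and designate a side whose LP value is $Z_0$. With probability $1/2$ that side is the sample, and Lemma 3 applies. Otherwise the welfare is still nonnegative. The expected welfare is therefore at least

$$\frac{\hat b}3+\frac23\cdot\frac12\Big(\frac{\mathbb EZ_0}{24\rho}-\hat b\Big)=\frac{\mathbb EZ_0}{72\rho}\ge\frac{V^*}{168\rho}.\qquad\square$$

**Corollary 1.** *Multi-unit combinatorial auctions with $t$ goods and $L\ge1$ copies of each admit a polynomial-time, universally truthful $168(2t)^{1/(L+1)}$-approximation.*

*Proof:* Demands are in $\{0,1\}$, so raising each capacity to $\Lambda=L+\frac12$ creates no new integral allocation. For this $\Lambda$ we have $\phi(z)\ge z^{L+1}/2$, and hence $\rho\le(2t)^{1/(L+1)}$. □

The corollary also holds for general monotone valuations accessed by value and demand queries. A sold-out good receives an infinite price, and the LP in line 3 can be solved with demand queries [2].

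### B. A Near-Optimal Auction for Logarithmic Capacities

A ratio close to one leaves no room to discard half of the users. Algorithm 3 serves both halves of a random order, each from its own half of the capacity. After a user has chosen, the auction computes a fractional *reference* allocation for that user. Prices then move according to the difference between the actual demand and the reference demand.

We make $N=|\mathcal B|$ even by adding a dummy user if necessary. LPs are solved by a fixed deterministic method, with users listed by index. The solution for a set of users thus does not depend on the order in which they were visited.

---
**Algorithm 3** A VM Auction with Tracking Prices, with rational parameter $\eta$

Draw a uniformly random order of the users. Run the following pass on this order, and separately on its reverse.

*Pass on $(i_1,\dots,i_N)$, with $H_s=\{i_1,\dots,i_s\}$:*

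1. Set $C=(1-4\eta)\Lambda$, $Z=V(H_{N/2},\Lambda)$, and $w_k=1$, $\ell_k=0$ for all $k$.
2. For $s=N/2+1,\dots,N$:
   - If some $\ell_k>\Lambda/2-1$, halt the pass. Its remaining users receive nothing.
   - Post the unit prices $p_k=\eta^2Zw_k/t$.
   - Sell to $i_s$ a bundle $S_s$ maximizing $b_{i_s}(S)-p\cdot a(S)$, at price $p\cdot a(S_s)$. Ties favor the empty bundle.
   - Solve the LP defining $V(H_s,sC/N)$. Let $\bar x_s$ be the component of user $i_s$.
   - Update $\ell\leftarrow\ell+a(S_s)$ and $w_k\leftarrow w_k\big(1+\eta(a_k(S_s)-a_k(\bar x_s))\big)$ for all $k$.

---

The following lemma holds for any order and any reference allocations.

**Lemma 4.** *Let $0<\eta\le1/2$. After any number of steps of a pass, put $\bar\ell=\sum_sa(\bar x_s)$, with the sum over completed steps. Then*

$$\sum_sb_{i_s}(S_s)\ge\sum_sb_{i_s}(\bar x_s)-\eta Z,\tag{6}$$

$$(1-\eta)\ell_k\le(1+\eta)\bar\ell_k+\frac{\ln\Phi}\eta\qquad\text{for all }k.\tag{7}$$

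*Proof:* The chosen bundle has at least the utility of any distribution over bundles. Hence

$$b_{i_s}(S_s)-b_{i_s}(\bar x_s)\ge p\cdot(a(S_s)-a(\bar x_s))=\frac{\eta Z}t\,\Delta\Phi,$$

where $\Delta\Phi$ is the change of $\Phi$ in step $s$. Since $\Phi$ starts at $t$ and stays positive, summation gives (6).

For $a,\bar a\in[0,1]$, we have

$$\ln(1+\eta(a-\bar a))\ge\eta(a-\bar a)-\eta^2(a-\bar a)^2\ge\eta\big((1-\eta)a-(1+\eta)\bar a\big).$$

Summing over the steps and using $w_k\le\Phi$ gives (7). □

**Theorem 3.** *Let $0<\eta\le1/18$ and $0<\delta\le1/3$ satisfy $\eta^2\Lambda\ge8\ln(t\Lambda/\delta)$. Algorithm 3 is universally truthful, always feasible, and runs in polynomial time. With probability at least $1-\delta$, its welfare is at least $(1-18\eta)V^*$.*

The proof is given in Appendix B. The guarantee holds even when a few users carry almost all of the welfare. Taking $\delta=1/\Lambda$ gives the last row of Tab. I.

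## VI. PERFORMANCE EVALUATION

Our evaluation is analytical. We compare the proven bounds first with (1), and then with the integrality gap.

### A. Comparison with the Decomposition Auction

The setting emphasized in [1] has few resource types and a large $\Lambda$. Since $\alpha>e$, Theorem 1 gives a strictly smaller ratio whenever $\Lambda\ge3.2\kappa$. Tab. II uses $t=\kappa=3$ and $\epsilon=1$, the value most favorable to (1).

TABLE II. PROVEN RATIOS WITH THREE RESOURCE TYPES

| $\Lambda$ | 10 | 20 | 50 | 100 | 1000 |
|---|---|---|---|---|---|
| Ratio (1) | 3.301 | 2.979 | 2.816 | 2.766 | 2.723 |
| Theorem 1 | 2.500 | 1.429 | 1.136 | 1.064 | 1.006 |

For small $\Lambda$, Theorem 2 improves the exponent of $t$. At $\Lambda=2$, for example, it replaces $\Theta(\epsilon t)$ by $O(\sqrt t)$. The constants in Theorems 2 and 3 are not optimized. When $\Lambda<3.2\kappa$, the bound (1) can be numerically smaller, though it comes with the weaker incentive property.

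### B. Are the Ratios Tight?

Let $G(t,\Lambda)$ be the supremum of the ratio of $V^*$ to the integral optimum, over instances with parameters $t$ and $\Lambda$ and any number of VM types. No algorithm can guarantee a ratio below $G(t,\Lambda)$ against $V^*$. The decomposition framework must also scale its fractional solution down by at least this factor in the worst case.

**Theorem 4.** *The integrality gap satisfies:*

*(a) $G(t,\Lambda)\ge\rho/20$ for all $t\ge1$ and $\Lambda\ge1$;*

*(b) $G(t,\Lambda)\ge1+\Omega(\sqrt{\ln t/\Lambda})$ for large $t$ and $\ln t\le\Lambda\le t^{1/7}$;*

*(c) $G(t,\Lambda)\ge1+1/\Lambda$ for all $t\ge1$ and $\Lambda\ge1$.*

The constructions are of standard types, and appear in Appendix C. By (a), Theorem 2 is tight up to an absolute constant for all parameters. By (b), the welfare loss in Theorem 3 has the optimal order in the stated range. By (c), so does the loss in Theorem 1 when $\kappa$ is fixed.

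These statements concern the LP benchmark. For fixed $L$, the exponent in Corollary 1 also meets the known hardness bound against the integral optimum. For any $\gamma>0$, no polynomial-time algorithm has ratio $O(t^{(1-\gamma)/(L+1)})$ unless NP = ZPP [5].

## VII. CONCLUSION

For VM auctions with XOR bids and public bundle limits, universal truthfulness costs only a constant factor over the integrality gap. The ratio tends to one as $\Lambda/\log 2t$ grows, and a deterministic auction achieves this as $\Lambda/t$ grows.

Two questions remain open. We do not know whether a deterministic, truthful, polynomial-time auction can reach a constant ratio with capacities polylogarithmic in $t$. We also have not determined the best rate of convergence to one when $t$ grows and $\Lambda$ exceeds the range of Theorem 4(b).

## APPENDIX A: PROOF OF LEMMA 3

*Proof:* We may assume $Z>0$. Let $W$ be the welfare of line 4. Let $u_s\in[0,\hat b]$ be the largest utility that the $s$-th user could obtain at its posted prices if capacities were ignored. Call step $s$ *blocked* if no bundle attaining $u_s$ fits. Let $\sigma$ be the first blocked step, with $\sigma=\infty$ if there is none, and put $q=\Pr[\sigma<\infty]$.

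*Case 1: $q>3/8$.* Consider a run with a blocked step. Imagine that the user at step $\sigma$ buys a bundle attaining $u_\sigma$. Its price is at most $\hat b$, and the demands sold on some resource $k$ now sum to more than $\Lambda$.

Among numbers $a_1,a_2,\dots\in[0,1]$ with a given sum, the product $\prod_j(1+\beta a_j)$ is smallest when at most one number is fractional. Indeed, moving two fractional numbers apart with their sum fixed cannot increase the product. After the imagined sale, therefore,

$$\Phi\ge w_k\ge(1+\beta)^L(1+\theta\beta)=\phi(1+\beta)\ge\phi(e\rho)\ge e^\Lambda t.$$

The last inequality follows from $\phi(\rho)=t$ and

$$\frac{1-\theta+\theta e\rho}{1-\theta+\theta\rho}\ge1+(e-1)\theta\ge e^\theta .$$

A sale at price $P$ multiplies $\Phi$ by $1+\beta P/\pi\le e^{\beta P/\pi}$. Since $\Phi$ starts at $t$, the prices of these sales sum to at least $\pi\Lambda/\beta\ge Z/(9\rho)$. No user pays more than its value, so $W+\hat b\ge Z/(9\rho)$ on this run. Hence

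$$\mathbb EW+\hat b\ge\frac{qZ}{9\rho}\ge\frac{Z}{24\rho}.$$

*Case 2: $q\le3/8$.* Fix a solution $x$ attaining $Y=V(X,\Lambda)\ge Z$, and put $y_i=b_i(x_i)$ and $h=|X|$. Let $X_s$ be the set of $j=h-s+1$ users not visited before step $s$.

Condition on the first $s-1$ users. This determines $X_s$, the prices $p$, and whether $s\le\sigma$. The next user is uniform in $X_s$. Also, $\sum_{i\in X_s}p\cdot a(x_i)\le\pi\Lambda\le Y/3$. The conditional mean of $u_s$ is thus at least $(y(X_s)-Y/3)/j$.

We have $\mathbb E\,y(X_s)=jY/h$, $y(X_s)\le Y$, and $\Pr[\sigma<s]\le q$. Consequently,

$$\mathbb E\big[u_s\mathbf 1\{s\le\sigma\}\big]\ge\frac Yj\Big(\frac jh-q-\frac13\Big).$$

The left side is nonnegative, so it is also at least $\frac Yh\big(\frac jh-\frac{17}{24}\big)^+$. Every user before step $\sigma$ obtains value at least $u_s$, and $u_\sigma\le\hat b$. It follows that

$$\mathbb EW+\hat b\ge\frac Yh\sum_{j=1}^h\Big(\frac jh-\frac{17}{24}\Big)^+\ge Y\int_0^1\Big(z-\frac{17}{24}\Big)^+dz=\frac{49Y}{1152}\ge\frac Z{24\rho}.\qquad\square$$

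## APPENDIX B: PROOF OF THEOREM 3

*Proof:* Each user is served in exactly one pass. Its prices, and whether that pass has halted, depend only on users preceding it in that pass's order. Lemma 1 gives universal truthfulness. The halting rule keeps every load in each pass at most $\Lambda/2$, so the allocation is always feasible. There are $O(N)$ LPs, and all weights have polynomial size.

We now analyze one pass. The hypotheses imply $\eta^2\Lambda\ge8$ and $\Lambda\ge10$. Put $\omega=e^{-\eta^2\Lambda/8}$.

*Step 1: Two tail bounds.* If $\xi\in[0,1]$ has mean $\mu$ and $|\zeta|\le1$, then $e^{\zeta\xi}\le1+\zeta\xi+\zeta^2\xi$. Thus

$$\mathbb Ee^{\zeta(\xi-\mu)}\le e^{\zeta^2\mu}.\tag{8}$$

**(T1)** Let $\xi_s\in[0,1]$ be revealed one at a time, with conditional means $\mu_s$ that always sum to at most $\Lambda/2$. Each of the two events $\pm\sum_s(\xi_s-\mu_s)>\eta\Lambda/2$ has probability at most $\omega$.

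Indeed, by (8) the process $\exp(\zeta\sum(\xi_s-\mu_s)-\zeta^2\sum\mu_s)$ is a supermartingale. Apply Markov's inequality with $\zeta=\pm\eta/2$.

**(T2)** Let $f_i\in[0,1]$ be fixed, with $f(\mathcal B)\le\Lambda$. For either sign, the probability that $\pm\big(\frac Nsf(H_s)-f(\mathcal B)\big)>\eta\Lambda$ for some $s\ge N/2$ is at most $\omega$.

To see this, reveal the order from the back. Then $M_s=\frac N{2s}f(H_s)$ is a martingale for $s=N,\dots,N/2$, starting at $f(\mathcal B)/2$. A convex function of a sample sum has no larger mean without replacement than with replacement [19, Theorem 4]. So (8) gives $\mathbb Ee^{\zeta(M_{N/2}-M_N)}\le e^{\zeta^2\Lambda/2}$. Doob's maximal inequality with $\zeta=\pm\eta/2$ proves (T2).

*Step 2: The reference load.* Condition on $i_{s+1},\dots,i_N$. The set $H_s$ and its LP solution are then fixed, and $i_s$ is uniform in $H_s$. Hence $a_k(\bar x_s)$ has conditional mean at most $C/N$. Here $\bar x_s$ is defined for all $s>N/2$, whether or not the pass halts. By (T1), except with probability $t\omega$,

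$$\sum_{s>N/2}a_k(\bar x_s)\le(1-3\eta)\frac\Lambda2\qquad\text{for all }k.\tag{9}$$

*Step 3: The reference value.* Bids may be arbitrarily large, so we first subtract the part of each bid that all these LP solutions collect. Put $\tau=3V^*/\Lambda$ and $d_i=(\hat b_i-\tau)^+$. Let $x^*$ attain $V^*$, and put $y_i=b_i(x_i^*)$. Every reference LP has capacity between $\Lambda/3$ and $\Lambda$. Lemma 2(b) gives

$$y_i-d_i\in[0,\tau],\qquad b_{i_s}(\bar x_s)-d_{i_s}\in[0,\tau].$$

Apply (T2) to $f_i=a_k(x_i^*)$ for each $k$, and to $f_i=(y_i-d_i)/\tau$. Except with probability $(t+1)\omega$, all $s\ge N/2$ satisfy

$$\sum_{i\in H_s}a(x_i^*)\le\frac sN(1+\eta)\Lambda\mathbf 1,\qquad y(H_s)-d(H_s)\ge\frac sN\big(V^*-d(\mathcal B)-3\eta V^*\big).$$

Scaling $x^*$ on $H_s$ by $1-5\eta$ then makes it feasible for capacity $sC/N$. Thus $V(H_s,sC/N)\ge y(H_s)-5\eta V^*$.

Let $\xi_s=(b_{i_s}(\bar x_s)-d_{i_s})/\tau$, and let $\mu_s$ be its conditional mean when the order is revealed from the back. On the event above,

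$$\tau\mu_s=\frac{V(H_s,sC/N)-d(H_s)}s\ge\frac{V^*-d(\mathcal B)-13\eta V^*}N .$$

On every outcome, $\sum_{s>N/2}\mu_s\le V^*/\tau=\Lambda/3$, so (T1) applies. Except with further probability $\omega$,

$$\sum_{s>N/2}b_{i_s}(\bar x_s)\ge d(\mathcal B\setminus H_{N/2})+\frac{V^*-d(\mathcal B)}2-8\eta V^*.\tag{10}$$

*Step 4: The price scale.* Let $g=\lceil\eta^2\Lambda/4\rceil$. Then $2^{-g}\le\omega$ and $g+1\le\eta\Lambda/4$. Let $T$ consist of the $g$ users with the largest $\hat b_i$, or of all users if $N\le g$. Put $V'=V(\mathcal B\setminus T,\Lambda)$. We claim that, except with probability $\omega$,

$$V'\le\Lambda Z.\tag{11}$$

Assume $V'>0$, so that $|T|=g$. If every $i\in T$ has $\hat b_i\ge V'/\Lambda$, then (11) holds whenever $H_{N/2}$ meets $T$. This fails with probability at most $2^{-g}$.

Otherwise all bids outside $T$ are below $V'/\Lambda$. Let $y_i'$ be the users' values in a solution attaining $V'$, with $y_i'=0$ on $T$. Apply (T2) to $f_i=\Lambda y_i'/V'$. Except with probability $\omega$, we get $Z\ge y'(H_{N/2})\ge(1-\eta)V'/2\ge V'/\Lambda$. This proves the claim.

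*Step 5: The pass does not halt.* Assume (9) and (11), and consider any number of completed steps. A user in $T$ multiplies $\Phi$ by at most $1+\eta$.

If $Z>0$, a user outside $T$ increases $\Phi$ by at most $t/(\eta Z)$ times its payment. The bundles sold to these users are jointly feasible, so their payments total at most $V'\le\Lambda Z$. If $Z=0$, then $V'=0$. In that case these users take the empty bundle and do not increase $\Phi$. In both cases,

$$\Phi\le t(1+\Lambda/\eta)(1+\eta)^g\le t\Lambda^2e^{\eta g}.$$

Since $\ln(t\Lambda^2)\le\eta^2\Lambda/4$, we obtain $\eta^{-1}\ln\Phi\le\eta\Lambda/4+g\le\eta\Lambda/2-1$. By (7) and (9),

$$(1-\eta)\ell_k\le(1-2\eta)\frac\Lambda2+\frac{\eta\Lambda}2-1=(1-\eta)\frac\Lambda2-1.$$

Thus $\ell_k\le\Lambda/2-1$ throughout, and the pass never halts.

*Step 6: Combining the passes.* When (9)–(11) hold, (6) and $Z\le V^*$ show that the pass has welfare at least

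$$d(\mathcal B\setminus H_{N/2})+\frac{V^*-d(\mathcal B)}2-9\eta V^*.$$

The reversed order is also uniform, so the same analysis applies to the other pass. The two passes serve complementary sets of users. The $d$ terms therefore cancel, and the two bounds add up to $(1-18\eta)V^*$. The total failure probability is at most $2(2t+3)\omega\le10\delta/\Lambda\le\delta$. □

## APPENDIX C: PROOF OF THEOREM 4

*Proof:* In each construction, $R_k=1$ and $c_k=\Lambda$. Every user bids $1$ for a single VM of its own type. Unused resources can be added to bring their number up to $t$.

(a) We may assume $\rho\ge20$. Take $N=\lfloor L\rho/5\rfloor\ge L\rho/10$ users. Let $g\le N$ be the largest integer with $g\theta<1$. Either $g=N$ or $1/g\le2\theta$, so the users can be split into at most $1+2\theta N$ groups of size at most $g$.

Create one resource for each pair $(T,\Gamma)$, where $T$ is a set of $L$ users and $\Gamma$ is a group. Users in $T$ demand $1$ of it, users in $\Gamma\setminus T$ demand $1/g$, and the others demand nothing. Since $1-\theta+\theta\rho\ge\max\{1,\theta\rho\}$, the number of resources is at most

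$$\Big(\frac{e\rho}5\Big)^L\Big(1+\frac{2\theta L\rho}5\Big)\le\Big(\frac e5\Big)^L\Big(1+\frac{2L}5\Big)\phi(\rho)\le\Big(\frac{e^{7/5}}5\Big)^Lt\le t.$$

Any $L+1$ users place a load of $L+1/g>\Lambda$ on some resource, so the integral optimum is at most $L$. The total demand for each resource is at most $L+1\le2\Lambda$, so $V^*\ge N/2$. The gap is at least $N/(2L)\ge\rho/20$.

(b) Take $4L$ users. For each resource independently, let a uniformly random set of $2L$ users demand one unit of it. Serving half of every user shows that $V^*\ge2L$.

Put $D=\lfloor\sqrt{L\ln t/12}\rfloor$, which lies in $[1,L/2]$ for large $t$. Fix a set of $s=2L+2-2D$ users. We use the standard estimate $\binom nj2^{-n}\ge e^{-4(j-n/2)^2/n}/(n+1)$. The probability that exactly $L+1$ of these users demand a given resource is

$$\frac{\binom s{L+1}\binom{4L-s}{L-1}}{\binom{4L}{2L}}\ge\frac{e^{-4D^2/s-4D^2/(4L-s)}}{(s+1)(4L-s+1)}\ge\frac{e^{-6D^2/L}}{9L^2}\ge\frac1{9L^2\sqrt t}.$$

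Some set of $s$ users is therefore feasible with probability at most $2^{4L}\exp(-\sqrt t/(9L^2))$. This is below one when $L\le t^{1/7}$ and $t$ is large. Hence some instance has integral optimum at most $2L+1-2D$, and gap at least $1+(2D-1)/(2L)$.

(c) Take one resource and $L+1$ users, each demanding slightly more than $\Lambda/(L+1)$. At most $L$ users fit, while $V^*$ can be arbitrarily close to $L+1$. Thus $G(t,\Lambda)\ge1+1/L\ge1+1/\Lambda$. □

## REFERENCES

[1] L. Zhang, Z. Li, and C. Wu, "Dynamic Resource Provisioning in Cloud Computing: A Randomized Auction Approach," in *Proc. of IEEE INFOCOM*, 2014.

[2] R. Lavi and C. Swamy, "Truthful and Near-Optimal Mechanism Design via Linear Programming," *Journal of the ACM*, vol. 58, no. 6, 2011.

[3] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking, "Primal Beats Dual on Online Packing LPs in the Random-Order Model," in *Proc. of ACM STOC*, 2014.

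[4] P. Krysta and B. Vöcking, "Online Mechanism Design (Randomized Rounding on the Fly)," in *Proc. of ICALP*, 2012.

[5] Y. Bartal, R. Gonen, and N. Nisan, "Incentive Compatible Multi Unit Combinatorial Auctions," in *Proc. of TARK*, 2003.

[6] X. Zhang, C. Wu, Z. Li, and F. C. M. Lau, "A Truthful (1−ε)-Optimal Mechanism for On-demand Cloud Resource Provisioning," in *Proc. of IEEE INFOCOM*, 2015.

[7] S. Dobzinski, N. Nisan, and M. Schapira, "Truthful Randomized Mechanisms for Combinatorial Auctions," in *Proc. of ACM STOC*, 2006.

[8] S. Agrawal and N. R. Devanur, "Fast Algorithms for Online Stochastic Convex Programming," in *Proc. of ACM-SIAM SODA*, 2015.

[9] A. Gupta and M. Molinaro, "How the Experts Algorithm Can Help Solve LPs Online," *Mathematics of Operations Research*, vol. 41, no. 4, 2016.

[10] P. Briest, P. Krysta, and B. Vöcking, "Approximation Techniques for Utilitarian Mechanism Design," in *Proc. of ACM STOC*, 2005.

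[11] P. Krysta, O. Telelis, and C. Ventre, "Mechanisms for Multi-unit Combinatorial Auctions with a Few Distinct Goods," *Journal of Artificial Intelligence Research*, vol. 53, pp. 721–744, 2015.

[12] L. Eliaz and R. Gonen, "One Agent Short of Truthful: Near-Optimal Multi-Minded Combinatorial Auctions Beyond VCG," arXiv:2612.35962, 2026.

[13] A. M. Frieze and M. R. B. Clarke, "Approximation Algorithms for the m-Dimensional 0–1 Knapsack Problem: Worst-Case and Probabilistic Analyses," *European Journal of Operational Research*, vol. 15, 1984.

[14] T. Nguyen, A. Peivandi, and R. Vohra, "Assignment Problems with Complementarities," *Journal of Economic Theory*, vol. 165, 2016.

[15] P. Milgrom and M. Watt, "Linear Pricing Mechanisms for Markets without Convexity," in *Proc. of ACM EC*, 2022.

[16] S. Arora, E. Hazan, and S. Kale, "The Multiplicative Weights Update Method: A Meta-Algorithm and Applications," *Theory of Computing*, vol. 8, 2012.

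[17] A. V. Goldberg, J. D. Hartline, and A. Wright, "Competitive Auctions and Digital Goods," in *Proc. of ACM-SIAM SODA*, 2001.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
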